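# Smoothness Cannot Replace Quantization in Nonstationary Contextual Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonstationary contextual bandit, rewards depend on a latent parameter in $[-1,1]^p$ that may keep moving while the optimal decision rule stays fixed. Min and Russo (2023) bound per-period regret by $\tilde O(\sqrt{pk/\tau})$ when there are $k$ arms, the optimal rule changes once per $\tau$ periods, and the parameter is quantized. They suggest that smoothness should make quantization unnecessary. We show that it does not, and we determine the worst-case regret up to constant factors. For $\beta$-smooth models it is of order $\tau^{-(p+\beta)/(3p+2\beta)}$ with i.i.d. contexts and $\tau^{-\beta/(p+2\beta)}$ with predictable contexts. Their logarithmic dependence on the quantization scale is tight until it reaches these rates. Thompson sampling attains every rate.

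## 1. Introduction

Which changes in an environment make learning hard? Min and Russo (2023) give an appealing answer. They bound regret by the entropy rate of the optimal action process, so their bound does not charge for changes that leave the optimal action intact.

In a contextual bandit, an action is a rule that assigns an arm to each context. Suppose rewards are governed by $p$ latent parameters, there are $k$ arms, and the optimal rule changes with probability $1/\tau$ per period. If the parameters lie on a grid of width $\epsilon$, their Corollary 3 bounds the per-period regret of Thompson sampling by a constant times
$$
\sqrt{\frac{k\,(\log\tau+p\log(1/\epsilon))}{\tau}}. \tag{1}
$$
The grid looks like an artifact of measuring complexity by entropy. In static problems a covering argument removes it. In their Section 6.2, Min and Russo state the belief that it can be removed here too, provided outcome distributions depend smoothly on the parameter.

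**Our contributions.** We show that this is false, and we determine how much smoothness does improve (1). Let the model be $\beta$-Hölder in the parameter. Let $\rho\in[1,\infty]$ bound the density of each period's context with respect to one common distribution. Identically distributed contexts have $\rho=1$, and $\rho=\infty$ imposes no restriction. For fixed $p,\beta,k$ and $\epsilon\le1/\tau$, Theorem 1 shows that worst-case per-period regret is within constant factors of $\sqrt{m^*/\tau}$, where
$$
m^*:=\min\Big\{\log(1/\epsilon),\;\;(\rho^2\tau)^{\frac{p}{3p+2\beta}},\;\;\tau^{\frac{p}{p+2\beta}}\Big\}. \tag{2}
$$
The lower bound applies to every policy. The upper bound holds for unmodified Thompson sampling. No logarithmic factor separates them.

Thus each digit of precision is paid for, until the number of digits is polynomial in $\tau$. Without a grid, one parameter and two arms already give nonparametric rates. The cause is motion of the parameter that leaves the optimal rule unchanged, since the parametric rate returns once that motion is forbidden.

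The upper bound rests on a geometric fact, Proposition 1. An arbitrary finite set of parameters can be summarized in $O(M)$ bits so that the summary reveals the sign of any smooth function that has one sign on the set and somewhere on it exceeds order $M^{-\beta/p}$. Randomizing the summary gains a further factor of $M$ on average.

Section 5 shows that the failure persists for a single fixed model and for models with all derivatives bounded. Section 6 gives two conditions under which the grid can be removed. Section 7 treats adversarial parameter sequences.

### 1.1 An illustrative model

A website serves $m$ segments of users. Each segment prefers one of two ads, and these preferences last for $\tau$ periods. At any time, one segment is sensitive to the choice of ad and the others are almost indifferent.

A scalar parameter can describe this smoothly. Divide $[-1,1]$ into $2m$ intervals, one for each possible sensitive segment and preference. On each interval, place a bump in that segment's reward gap. A Lipschitz model allows bumps of height about $1/m$. The remote binary digits of the parameter store all $m$ preferences, through ripples of negligible amplitude. The parameter can then move among the intervals without changing the optimal rule.

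Each segment visits about $\tau/m$ times before preferences are redrawn. Suppose first that segments visit on a known schedule and the visiting segment is the sensitive one. Learning a preference takes about $m^2$ visits, so $m\approx\tau^{1/3}$ forces regret $\tau^{-1/3}$.

If visitors are instead i.i.d., the visiting segment is sensitive with probability $1/m$. The average gap falls to $1/m^2$ and learning takes $m^4$ visits, so $m\approx\tau^{1/5}$ forces regret $\tau^{-2/5}$. Theorem 1 shows that no one-parameter Lipschitz model is worse in either case.

### 1.2 Literature review

Our regret analysis uses the *information ratio* of Russo and Van Roy (2016). Dong and Van Roy (2018) showed that Thompson sampling can be analyzed through a compressed statistic of the parameter, and Lemma 1 is a version of their argument. Neu et al. (2022) treat static contextual models, including Lipschitz ones. In those settings the object to compress is one point. Here it is the whole set of points visited between switches, which can be arbitrarily irregular.

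For *nonstationary bandits* without contexts, it suffices to count changes of the best arm (Auer et al., 2002; Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). Contextual guarantees typically charge for changes in the data distribution (Chen et al., 2019) or for the parameter's path length (Hu et al., 2026). These quantities can grow linearly in our setting. Suk and Kpotufe (2023) count significant changes of the best arm, under smoothness in the context.

The exponent $\beta/(p+2\beta)$ is familiar from *nonparametric contextual bandits* (Rigollet and Zeevi, 2010; Hu et al., 2022). There $p$ is the dimension of the context and the reward function is an unknown smooth function. Here the model is known and has $p$ unknown real parameters. We have not seen the other exponent in this literature. The loss of parametric rates is related to the observation of Foster et al. (2022) that adversarial variation replaces a model class by its convex hull.

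Several *classical tools* appear in the proofs. Hiding many signs in small oscillations is a standard source of infinite VC dimension (see Sontag, 1992), and the testing argument is that of Assouad (1983). Combining a deterministic net with random samples goes back to Bakhvalov (1959). We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and a Remez inequality on discrete sets in the spirit of Yomdin (2011). The parameter $\rho$ comes from smoothed online learning (Haghtalab et al., 2021).

## 2. Problem Setup

Let $\Theta=[-1,1]^p$, let $k\ge2$, and let $\mathcal X$ be a set of contexts. We take $\mathcal X$ countable to avoid questions of measurability. No bound depends on its size.

In period $t$, the decision-maker sees a context $X_t$, selects an arm $i_t\in[k]$, and observes a reward $R_t\in[0,1]$. The reward is drawn with fresh noise from a distribution determined by $(\theta_t,X_t,i_t)$, with mean $\phi(\theta_t,X_t,i_t)$. The latent process $\theta=(\theta_t)$, the context process $X=(X_t)$, the noise, and the policy's random seeds are mutually independent. An *environment* specifies the reward model and the laws of $\theta$ and $X$. All of these are known to the decision-maker.

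The optimal rule $A_t^*$ maps $x$ to $\arg\max_i\phi(\theta_t,x,i)$, with ties broken toward the smallest index. Write
$$
i_t^*=A_t^*(X_t),\qquad \Delta_t(i)=\phi(\theta_t,X_t,i_t^*)-\phi(\theta_t,X_t,i).
$$
The per-period regret and the regret rate of a policy $\pi$ are
$$
\bar\Delta_T(\pi)=\frac1T\sum_{t=1}^T\mathbb E[\Delta_t(i_t)],\qquad \bar\Delta_\infty(\pi)=\limsup_{T\to\infty}\bar\Delta_T(\pi).
$$

Fix $\beta>0$ and let $d=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_\beta$ is the least number that bounds all partial derivatives of $f$ of orders $0,\dots,d$ on $\Theta$, and also bounds the $(\beta-d)$-Hölder constants of those of order $d$. Distances in $\Theta$ use the maximum norm.

**Definition 1.** The class $\mathcal E(\tau,\epsilon,\rho)$ consists of the environments with the following properties.

1. *Smoothness.* $\|\phi(\cdot,x,i)\|_\beta\le1$ for all $x$ and $i$.
2. *Effective horizon at least $\tau$.* The process $(A_t^*)$ is stationary and $\mathbb P(A_t^*\ne A_{t-1}^*)\le1/\tau$.
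3. *Precision.* Each $\theta_t$ lies in $\Theta_\epsilon=\Theta\cap(-1+\epsilon\mathbb Z)^p$. We set $\Theta_0=\Theta$ and $\log(1/0)=\infty$.
4. *Spread of contexts.* There is a distribution $\Lambda$ with $\mathbb P(X_t=x)\le\rho\Lambda(x)$ for all $t$ and $x$. This condition is dropped when $\rho=\infty$.

Throughout, $\tau\ge4$ and logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p,\beta,k$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## 3. Thompson Sampling

Let $\mathcal F_{t-1}$ be the history of contexts, arms and rewards before period $t$. Thompson sampling, $\pi^{\rm TS}$, draws $i_t$ from the conditional law of $i_t^*$ given $(\mathcal F_{t-1},X_t)$.

We will charge the algorithm only for the entropy of a summary of the environment. The summary need not identify the optimal arm, but it should rule out the poor ones. The algorithm itself makes no use of it.

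**Lemma 1.** Fix $T$. Let $U$ be a discrete function of $\theta_{1:T}$, $X_{1:T}$ and independent auxiliary randomness. Let $\mathcal C_t=\{i:\mathbb P(i_t^*=i\mid U,X_{1:T})>0\}$. Then
$$
\bar\Delta_T(\pi^{\rm TS})\le\frac1T\sum_{t=1}^T\mathbb E\Big[\max_{i\in\mathcal C_t}\Delta_t(i)\Big]+\sqrt{\frac{k\,H(U\mid X_{1:T})}{2T}}.
$$

*Proof.* Let $\mathbb P_t$, $\mathbb E_t$ and $I_t$ denote probability, expectation and mutual information conditional on the realized $(\mathcal F_{t-1},X_{1:T})$. Contexts are exogenous, so future contexts do not affect the posterior of $i_t^*$. Hence
$$q_i:=\mathbb P_t(i_t^*=i)=\mathbb P_t(i_t=i),$$
and $i_t$ is independent of $(\theta,U)$ under $\mathbb P_t$. Put
$$
q_i(U)=\mathbb P_t(i_t^*=i\mid U),\qquad e_i(U)=\mathbb E_t[\phi(\theta_t,X_t,i)\mid U]-\mathbb E_t[\phi(\theta_t,X_t,i)].
$$
Adding and subtracting $\mathbb E_t\sum_iq_i(U)\phi(\theta_t,X_t,i)$ gives
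$$
\mathbb E_t[\Delta_t(i_t)]=\mathbb E_t\sum_iq_i(U)\Delta_t(i)+\mathbb E_t\sum_iq_i(U)e_i(U).
$$
Almost surely $q_i(U)=0$ for $i\notin\mathcal C_t$, so the first term is at most $\mathbb E_t\max_{i\in\mathcal C_t}\Delta_t(i)$. By Cauchy–Schwarz, the bound $q_i(U)^2\le q_i(U)$, and Pinsker's inequality, the second term is at most
$$
\Big(\sum_{i:q_i>0}\frac{\mathbb E_t[q_i(U)^2]}{q_i}\Big)^{1/2}\Big(\sum_iq_i\,\mathbb E_t[e_i(U)^2]\Big)^{1/2}\le\sqrt{\frac k2\,I_t\big(U;(i_t,R_t)\big)}.
$$
By the chain rule, the expected information gains sum to at most $H(U\mid X_{1:T})$. Averaging over $t$ and applying Jensen's inequality finishes the proof. ∎

Call a maximal subinterval of $\{1,\dots,T\}$ on which $A_t^*$ is constant a *stretch*. The expected number of stretches is at most $1+T/\tau$. Each switch indicator has entropy at most $(1+\log\tau)/\tau$. So if $U$ records the stretches and, for each stretch, one symbol from a fixed alphabet of size at most $e^h$, then
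$$
\limsup_{T\to\infty}\frac{H(U)}T\le\frac{1+\log\tau+h}{\tau}. \tag{3}
$$

## 4. Sharp Analysis of Dynamic Regret

### 4.1 Preview: two consequences

The first consequence of Theorem 1 gives the cost of removing the grid.

**Corollary 1.** Without quantization,
$$
\sup_{\mathcal E(\tau,0,1)}\inf_\pi\bar\Delta_\infty(\pi)\asymp\tau^{-\frac{p+\beta}{3p+2\beta}},\qquad
\sup_{\mathcal E(\tau,0,\infty)}\inf_\pi\bar\Delta_\infty(\pi)\asymp\tau^{-\frac{\beta}{p+2\beta}}.
$$

Both rates are polynomially slower than $\tau^{-1/2}$. They respond very differently to dimension. As $p$ grows, the first exponent tends to $1/3$ and the second tends to zero.

The second consequence shows that the logarithm in (1) is a real cost.

**Corollary 2.** If $\log\tau\le\log(1/\epsilon)\le\tau^{p/(3p+2\beta)}$, then for every $\rho\ge1$,
$$
\sup_{\mathcal E(\tau,\epsilon,\rho)}\inf_\pi\bar\Delta_\infty(\pi)\asymp\sqrt{\frac{\log(1/\epsilon)}{\tau}}.
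$$

In this range, smoothness improves (1) by at most a constant factor.

### 4.2 Short certificates for the optimal rule

Let $S$ be the set of parameters visited during a stretch. At any context, the advantage of the optimal arm over another arm is a smooth function that is nonnegative on $S$. To rule out the other arm, it is enough to exhibit one visited cube on which this advantage is strictly positive. We need a short list of cubes that does this for all contexts at once.

Dyadic cubes are obtained from $\Theta$ by repeated bisection, with boundaries assigned so that each generation partitions $\Theta$. A family $Z$ of cubes *certifies* $f$ if $f>0$ throughout some cube of $Z$.

**Proposition 1.** Let $M=2^{pL}$ for an integer $L\ge0$. There is a collection $\mathcal Z_M$ of at most $e^{CM}$ families of dyadic cubes with the following property. For every finite nonempty $S\subset\Theta$ and every distribution $\mu$ on $S$, there is a random $Z\in\mathcal Z_M$, each of whose cubes meets $S$, such that every $f$ with $\|f\|_\beta\le2$ and $f\ge0$ on $S$ satisfies:

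(a) whenever $Z$ does not certify $f$, we have $\max_Sf\le CM^{-\beta/p}$;

(b) $\mathbb P(Z\text{ does not certify }f)\cdot\int f\,d\mu\le CM^{-1-\beta/p}$.

The constant $C$ depends only on $p$ and $\beta$.

The proof is in Appendix A.1. For $\beta\le1$, part (a) follows by listing the cells of a uniform partition that meet $S$. For $\beta>1$, points must be located far more precisely than the width of a cell, and doing this uniformly costs order $M\log M$ bits. We avoid the logarithm by showing that a function that is small on $S$ can be steep only where $S$ is sparse. High precision is therefore needed in few cells.

### 4.3 Lower bound

The next lemma isolates the mechanism of Section 1.1. Given functions $f_1,\dots,f_m:\Theta\to[-1/4,1/4]$, consider Bernoulli rewards on $\mathcal X=[m]$ with means
$$
\phi(\theta,x,1)=\tfrac12+f_x(\theta),\qquad\phi(\theta,x,2)=\tfrac12-f_x(\theta),\qquad\phi(\theta,x,i)=\tfrac14\quad(i\ge3). \tag{4}
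$$

**Lemma 2.** Let $g\le m\le\tau$, where $g$ and $m$ are powers of two. Put $s=m/g$ and $n=\lceil\tau\rceil$, and let $0<\gamma\le\frac1{20}\sqrt{m/n}$. Suppose that for each $\sigma\in\{\pm1\}^m$ and $j\in[m]$ there is a point $\theta(\sigma,j)$ satisfying
$$
0<\sigma_xf_x(\theta(\sigma,j))-s\gamma\,\mathbb I\{x=j\}\le\gamma/m\qquad\text{for all }x\in[m]. \tag{5}
$$
Then there is an environment with model (4), using only these points, in which every policy has expected regret at least $\gamma/4$ in every period. It satisfies condition 2 of Definition 1, and condition 4 with $\rho=g$. Its contexts are independent across time. They are i.i.d. when $g=1$ and deterministic when $g=m$.

Smooth bumps and a small sinusoid provide the points in (5), which yields the following bound.

**Proposition 2.** For $0\le\epsilon\le1/\tau$ and $1\le\rho\le\infty$, some environment in $\mathcal E(\tau,\epsilon,\rho)$ satisfies
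$$\inf_\pi\bar\Delta_\infty(\pi)\ge c\sqrt{m^*/\tau}.$$

The proofs are in Appendices A.2 and A.3. This environment has finitely many contexts, Bernoulli means in $[1/4,3/4]$, and a unique optimal rule in every period. It meets the contextual assumptions of Min and Russo (2023).

### 4.4 Main result

**Theorem 1.** Let $\tau\ge4$, $0\le\epsilon\le1/\tau$ and $1\le\rho\le\infty$, and define $m^*$ by (2). Then
$$
c\sqrt{\frac{m^*}{\tau}}\;\le\sup_{\mathcal E(\tau,\epsilon,\rho)}\inf_\pi\bar\Delta_\infty(\pi)\;\le\sup_{\mathcal E(\tau,\epsilon,\rho)}\bar\Delta_\infty(\pi^{\rm TS})\;\le\;C\sqrt{\frac{m^*}{\tau}}.
$$

*Proof.* The first inequality is Proposition 2 and the second is immediate. For the third, we apply Lemma 1 to two summaries.

First suppose $\epsilon>0$. Let $U$ record the stretches and the first parameter of each. Then $\mathcal C_t=\{i_t^*\}$, and (3) applies with $h=p\log(1+2/\epsilon)$. Since $\log\tau\le\log(1/\epsilon)$, we recover the bound of Min and Russo:
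$$
\bar\Delta_\infty(\pi^{\rm TS})\le C\sqrt{\log(1/\epsilon)/\tau}. \tag{6}
$$

Next fix $M=2^{pL}$. For each stretch $B$, apply Proposition 1 to the set $S_B=\{\theta_t:t\in B\}$ and the empirical distribution $\mu_B$ of $(\theta_t)_{t\in B}$. Let $U$ record the stretches and the resulting families $Z_B$. The pair $(\theta,U)$ is independent of $X$, and (3) applies with $h=CM$.

Say that a family *excludes* arm $i$ at context $x$ if it contains a cube throughout which $\phi(\cdot,x,i)<\max_j\phi(\cdot,x,j)$. For $t\in B$, let $\mathcal K_t$ be the set of arms that $Z_B$ does not exclude at $X_t$. Every cube of $Z_B$ is visited during $B$, and the optimal rule is constant on $B$. Hence $i_t^*\in\mathcal K_t$. Since $\mathcal K_t$ is determined by $(U,X_t)$, it follows that $\mathcal C_t\subseteq\mathcal K_t$.

Let $A_B^*$ be the optimal rule on $B$, and define
$$f_{B,x,i}=\phi(\cdot,x,A_B^*(x))-\phi(\cdot,x,i).$$
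This function is nonnegative on $S_B$ and has Hölder norm at most $2$. If $i\in\mathcal K_t$, then $Z_B$ does not certify $f_{B,X_t,i}$. Part (a) of Proposition 1 therefore gives $\max_{i\in\mathcal K_t}\Delta_t(i)\le CM^{-\beta/p}$.

When $\rho<\infty$, independence of the contexts and part (b) give a second bound:
$$
\begin{aligned}
\mathbb E\Big[\sum_{t\in B}\max_{i\in\mathcal K_t}\Delta_t(i)\,\Big|\,\theta\Big]
&\le\rho\sum_x\Lambda(x)\sum_{i=1}^k\mathbb P\big(Z_B\text{ does not certify }f_{B,x,i}\mid\theta\big)\,|B|\int f_{B,x,i}\,d\mu_B\\
&\le C\rho\,|B|\,M^{-1-\beta/p}.
\end{aligned}
$$
Summing over stretches,
$$
\frac1T\sum_{t=1}^T\mathbb E\Big[\max_{i\in\mathcal K_t}\Delta_t(i)\Big]\le CM^{-\beta/p}\min\{1,\rho/M\}. \tag{7}
$$
Lemma 1 now yields
$$
\bar\Delta_\infty(\pi^{\rm TS})\le CM^{-\beta/p}\min\{1,\rho/M\}+C\sqrt{\frac{M+\log\tau}{\tau}}. \tag{8}
$$

Let $m_0$ be the smaller of the last two terms in (2), and choose $M$ with $m_0\le M<2^pm_0$. If $M\ge\tau^{p/(p+2\beta)}$, then $M^{-\beta/p}\le\sqrt{M/\tau}$. If $M\ge(\rho^2\tau)^{p/(3p+2\beta)}$, then $\rho M^{-1-\beta/p}\le\sqrt{M/\tau}$. One of these cases holds, and $\log\tau\le Cm_0$. So (8) is at most $C\sqrt{m_0/\tau}$. Together with (6), this proves the theorem. ∎

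## 5. Extension 1: Stronger Assumptions on the Model

The hard model in Proposition 2 depends on $\tau$. One might hope for a parametric rate whose constant depends on the model. The next result rules this out.

**Proposition 3.** For each $p$ and $\beta$, there is one two-armed model satisfying condition 1 of Definition 1, and one i.i.d. context law, with the following property. For every $\tau\ge4$, some latent process with effective horizon at least $\tau$ forces
$$
\inf_\pi\bar\Delta_\infty(\pi)\ge c\,\tau^{-\frac{p+\beta}{3p+2\beta}}(\log\tau)^{-2-2\beta}.
$$

One might instead require bounded derivatives of all orders. For fixed $p$, Theorem 1 then gives regret at most $\tau^{-1/2+o(1)}$. The dependence on $p$, however, can be exponential.

**Proposition 4.** Let $p\ge3$ and $\tau\ge4$. There is a two-armed Bernoulli environment with i.i.d. contexts and effective horizon at least $\tau$, whose mean rewards are polynomials in $\theta$ with every partial derivative of every order bounded by $1$ on $\Theta$, such that
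$$
\inf_\pi\bar\Delta_\infty(\pi)\ge c\min\big\{\sqrt{2^p/\tau},\ \tau^{-1/3}\big\}.
$$
There is another such environment, with deterministic contexts, in which the lower bound is $c\min\{\sqrt{2^p/\tau},1\}$. Here $c$ is universal.

Both proofs are in Appendix A.4.

## 6. Extension 2: When the Grid Can Be Removed

The hard environments combine two features. The parameter moves within a stretch, and the family of optimal rules is combinatorially rich. Removing either feature restores a parametric rate.

**Proposition 5.** Suppose the effective horizon is at least $\tau$.

(a) If the model satisfies condition 1 of Definition 1 with $\beta\ge1$, and $\theta_t$ is constant on each stretch, then
$$
\bar\Delta_\infty(\pi^{\rm TS})\le\frac2\tau+\sqrt{\frac{k\,(1+\log\tau+p\log\lceil2p\tau\rceil)}{2\tau}}.
$$

(b) If the family of possible optimal rules has Natarajan dimension $V$, then without any smoothness assumption,
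$$
\bar\Delta_\infty(\pi^{\rm TS})\le\sqrt{\frac{k\,(V+1)(1+\log(k^2\tau))}{2\tau}}.
$$

*Proof.* For (a), divide $\Theta$ into $\lceil2p\tau\rceil^p$ equal cubes. Record the stretches and the cube used in each. Mean rewards vary by at most $1/\tau$ within a cube, so every arm in $\mathcal C_t$ has gap at most $2/\tau$. Apply Lemma 1 and (3).

For (b), record the stretches and $(i_t^*)_{t\le T}$, so that $\mathcal C_t=\{i_t^*\}$. A family of Natarajan dimension $V$ produces at most $(k^2n)^V$ labelings of any $n$ points (Natarajan, 1989). Given the contexts and the stretches, a stretch of length $n$ thus contributes entropy at most
$$V\log(k^2n)\le V\big(\log(k^2\tau)+n/\tau\big).$$
Sum over stretches, add the entropy of the switch indicators, and apply Lemma 1. ∎

Part (a) gives an instructive comparison. Take the environment of Proposition 2 with $\beta\ge1$ and $\epsilon=0$, and freeze the parameter at the start of each stretch. The model, the contexts and the entire optimal action process stay the same. Yet the optimal regret falls by a polynomial factor in $\tau$.

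## 7. Extension 3: Adversarial Parameter Sequences

Certificates can also serve as experts, which gives an algorithm that needs no prior.

**Corollary 3.** Let $T=N\tau$ for integers $N\ge1$ and $\tau\ge4$, and let $0\le\epsilon\le1/\tau$. Fix a model and a context law satisfying conditions 1 and 4 of Definition 1. There is a policy with $\bar\Delta_T\le C\sqrt{m^*/\tau}$ for every deterministic sequence in $\Theta_\epsilon^T$ that has at most $N$ stretches. For some such model and context law, every policy has $\bar\Delta_T\ge c\sqrt{m^*/\tau}$ on one of these sequences.

*Proof.* Let an expert consist of a partition of $[T]$ into at most $N$ intervals, together with a member of $\mathcal Z_M$ for each interval. The expert plays the smallest arm not excluded at the current context, or arm $1$ if all are excluded. The number $E$ of experts is at most $(e\tau)^Ne^{CMN}$.

A tuned Exp4 algorithm has expected regret $O(\sqrt{kT\log E})$ relative to each expert when rewards lie in $[0,1]$ (Auer et al., 2002). By (7), each admissible sequence has an expert whose expected per-period regret is at most $CM^{-\beta/p}\min\{1,\rho/M\}$. This gives (8). Using the optimal rules of grid points in place of $\mathcal Z_M$ gives (6). The upper bound follows as in Theorem 1.

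For the lower bound, use the environment of Proposition 2 with its first block starting at time $1$, and average over parameter sequences. ∎

## 8. Conclusion and Open Questions

A smooth model with few parameters and a stable optimal rule can still pose a nonparametric learning problem. The parameter can visit many regions between switches, and each region can make a different part of the rule matter. Theorem 1 measures this cost up to constants and shows that Thompson sampling pays no more than is necessary in the worst case.

Our constants depend on the number of arms, and we have not found the sharp dependence on $k$ in the nonparametric regimes. We also leave open the exact rates for analytic models, and the case in which the parameter process is correlated with the contexts.

## A. Proofs

### A.1 Proof of Proposition 1

Constants in this proof depend only on $p$ and $\beta$. Let $\mathcal P$ be the space of polynomials in $p$ variables of degree at most $d$, and let $D=\dim\mathcal P$. We use three facts about a cube $K\subseteq\Theta$ of side $r$.

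- *Taylor approximation.* If $\|f\|_\beta\le2$, some $P\in\mathcal P$ satisfies $|f-P|\le Cr^\beta$ on $K$. If $\beta>1$, the same $P$ satisfies $\|\nabla f-\nabla P\|_1\le Cr^{\beta-1}$ on $K$.
- *Equivalence of norms.* Every $P\in\mathcal P$ satisfies $\sup_K\|\nabla P\|_1\le(C_0/r)\sup_K|P|$.
- *Remez inequality* (Brudnyi and Ganzburg, 1973). If a measurable set $W\subseteq K$ has relative volume $v>0$, every $P\in\mathcal P$ satisfies $\sup_K|P|\le(4p/v)^d\sup_W|P|$.

Let $w=2^{1-L}$ and $\eta=w^\beta=2^\beta M^{-\beta/p}$. Call the $M$ dyadic cubes of side $w$ *cells*, and call a cell *occupied* if it meets $S$. For $f$ as in the statement, write $a=\max_Sf$. The construction of $Z$ will not depend on $f$.

**Step 1. Steep cells are rare.** We assign to each occupied cell $Q$ an integer $\ell(Q)\ge0$, depending only on the set of occupied cells, such that
$$
\#\{Q:\ell(Q)=\ell\}\le CM\,2^{-(p+1)\ell}, \tag{9}
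$$
and such that every admissible $f$ satisfies
$$
|f(\theta)-f(\theta')|\le C\,2^{C\ell(Q)}(a+\eta)\Big(\frac{\|\theta-\theta'\|_\infty}{w}\Big)^{\min\{\beta,1\}}\qquad(\theta,\theta'\in Q). \tag{10}
$$

If $\beta\le1$, take $\ell(Q)=0$. Suppose $\beta>1$, so that $d\ge1$. Call a dyadic cube $K$ of side $2^hw$ *dense* if the fraction $v$ of its cells that are occupied satisfies $(v/4p)^d\ge2C_02^{-h}$.

Every point of an occupied cell is within distance $w$ of a point of $S$ in that cell. For dense $K$, apply the Remez inequality to the union of its occupied cells. This gives, for all $P\in\mathcal P$,
$$
\sup_K|P|\le\frac{2^h}{2C_0}\Big(\max_{S\cap K}|P|+C_02^{-h}\sup_K|P|\Big).
$$
Rearranging yields $\sup_K|P|\le(2^h/C_0)\max_{S\cap K}|P|$, and hence $\sup_K\|\nabla P\|_1\le w^{-1}\max_{S\cap K}|P|$. Taking $P$ to be the Taylor approximation of $f$ on $K$, we obtain
$$
\sup_K\|\nabla f\|_1\le\frac{a+C(2^hw)^\beta}{w}+C(2^hw)^{\beta-1}\le C\,2^{\beta h}\,\frac{a+\eta}{w}. \tag{11}
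$$

Let $h(Q)$ be the least $h\in\{0,\dots,L\}$ for which the ancestor of $Q$ of side $2^hw$ is dense. If there is none, set $h(Q)=L+1$. The final bound in (11) holds on $Q$ with $h=h(Q)$. When $h(Q)=L+1$, this is because $\|\nabla f\|_1\le2p$, $2^{\beta(L+1)}\eta=4^\beta$ and $w\le2$.

An occupied cell with $h(Q)>h$ lies in a cube of side $2^hw$ that is not dense. There are thus at most $CM2^{-h/d}$ such cells. Setting $\ell(Q)=\lceil h(Q)/(d(p+1))\rceil$ gives (9) and (10).

**Step 2. Boxes.** For $j\ge0$, a *$j$-box* is a dyadic cube of side $w2^{-\kappa(j+1)}$, where $\kappa$ is a positive integer depending only on $p$ and $\beta$. By (10), we can choose $\kappa$ so large that
$$
\sup_Ff-\inf_Ff\le\frac{a+\eta}{2D}\,2^{-\beta j}\qquad\text{for every $j$-box }F\subseteq Q\text{ with }j\ge\ell(Q). \tag{12}
$$

**Step 3. Anchors and part (a).** Split each occupied cell $Q$ into $2^{p\ell(Q)}$ dyadic subcubes of side $w2^{-\ell(Q)}$. In each subcube $K$ that meets $S$, choose at most $D$ points of $S\cap K$, called *anchors*, such that
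$$
\max_{S\cap K}|P|\le D\max_{\text{anchors in }K}|P|\qquad\text{for all }P\in\mathcal P. \tag{13}
$$
To find them, take a basis $P_1,\dots,P_r$ of the restrictions of $\mathcal P$ to $S\cap K$, and choose $y_1,\dots,y_r\in S\cap K$ to maximize $|\det(P_u(y_v))|$. By Cramer's rule, evaluation at any point of $S\cap K$ is a linear combination of evaluations at the $y_v$, with coefficients in $[-1,1]$. This proves (13).

For every anchor in $Q$, put into $Z$ the $\ell(Q)$-box that contains it.

Suppose these boxes do not certify $f$. Then each contains a point where $f\le0$. By (12), every anchor $y\in Q$ satisfies
$$0\le f(y)\le\frac{a+\eta}{2D}\,2^{-\beta\ell(Q)}.$$
On each subcube of $Q$, the Taylor approximation has error at most $C\eta2^{-\beta\ell(Q)}$. Applying (13) to it gives
$$
\max_{S\cap Q}f\le2^{-\beta\ell(Q)}\Big(\frac{a+\eta}{2}+C\eta\Big).
$$
Maximizing over $Q$ shows that $a\le(a+\eta)/2+C\eta$. Consequently there is a constant $C_1$ with
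$$
a+\eta\le C_1\eta\qquad\text{and}\qquad\max_{S\cap Q}f\le C_1\eta\,2^{-\beta\ell(Q)}\quad\text{for all occupied }Q. \tag{14}
$$
This proves (a).

**Step 4. Random samples and part (b).** For each $j\ge1$, draw $n_j=\lfloor M2^{-\beta j/2}\rfloor$ independent points from $\mu$, and add their $j$-boxes to $Z$. Only finitely many $n_j$ are nonzero. This completes the construction of $Z$.

If the anchor boxes certify $f$, part (b) is trivial. Otherwise (14) holds. Define
$$
S_j=\{\theta\in S:f(\theta)>C_1\eta2^{-\beta j}\},\qquad v_j=\mu(S_j).
$$
By (14), a point of $S_j$ lies in a cell with $\ell(Q)<j$. By (12) and (14), $f$ is then positive throughout that point's $j$-box. So $Z$ certifies $f$ if any of the $n_j$ samples lands in $S_j$. Hence
$$
v_j\,\mathbb P(Z\text{ does not certify }f)\le v_j(1-v_j)^{n_j}\le\frac1{n_j+1}\le\frac{2^{\beta j/2}}{M},
$$
which also holds when $n_j=0$. Since $0\le f\le C_1\eta$ on $S$, we have $\int f\,d\mu\le\sum_{j\ge1}C_1\eta2^{-\beta(j-1)}v_j$. Therefore
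$$
\mathbb P(Z\text{ does not certify }f)\int f\,d\mu\le\frac{2^\beta C_1\eta}{M}\sum_{j\ge1}2^{-\beta j/2}\le CM^{-1-\beta/p}.
$$

**Step 5. Counting.** Let $\mathcal Z_M$ contain all families that this construction can produce, for any $S$ and $\mu$.

There are at most $2^M$ sets of occupied cells, and each determines the numbers $\ell(Q)$. A cell with $\ell(Q)=\ell$ contributes at most $D2^{p\ell}$ anchor boxes, chosen among $2^{p\kappa(\ell+1)}$. By (9), the logarithm of the number of choices of anchor boxes is at most
$$
\sum_{\ell\ge0}CM2^{-(p+1)\ell}\cdot2^{p\ell}(\ell+1)\le CM.
$$

The sampled $j$-boxes form a set of size at most $n_j$, chosen among $N_j=M2^{p\kappa(j+1)}$ boxes. If $n_j\ge1$, then $n_j\ge M2^{-\beta j/2}/2$, so the logarithm of the number of choices is at most
$$n_j\log(eN_j/n_j)\le CM(j+1)2^{-\beta j/2}.$$
These terms also sum to at most $CM$. Thus $\log|\mathcal Z_M|\le CM$. ∎

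### A.2 Proof of Lemma 2

**The environment.** Divide time into blocks of length $n$, with a uniformly random offset. Draw an independent uniform $\sigma\in\{\pm1\}^m$ for each block. Split $[m]$ into groups $G_0,\dots,G_{g-1}$ of size $s$. In period $t$, draw $X_t$ and $J_t$ independently and uniformly from $G_{t\bmod g}$, and set $\theta_t=\theta(\sigma,J_t)$.

The contexts are independent of $\theta$. They satisfy $\mathbb P(X_t=x)\le g/m$, so condition 4 holds with uniform $\Lambda$. By (5), the unique optimal arm at $x$ is arm $1$ if $\sigma_x=1$ and arm $2$ otherwise. The optimal rule thus depends only on $\sigma$. It is stationary, and it changes with probability $(1-2^{-m})/n\le1/\tau$.

**The regret.** Reveal the offset to the decision-maker. Fix a block, and condition on all earlier periods and on the policy's seeds. The block's $\sigma$ remains uniform.

Given $\sigma$ and $X_t=y$, averaging over $J_t$ shows that arms $1$ and $2$ have Bernoulli rewards with means $\frac12\pm\sigma_ye$, for some $e\in(\gamma,\gamma+\gamma/m]$. These means do not depend on past observations, because the $J_t$ are independent. In particular, any nonoptimal arm has conditional expected regret at least $\gamma$.

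Let $\sigma$ and $\sigma'$ differ only in coordinate $x$. Their averaged means differ by at most $4\gamma$ at context $x$, and by at most $\gamma/m$ at other contexts. Context $x$ appears at most $\lceil n/g\rceil/s\le2n/m$ times in expectation during the block. For $u,v\in[1/4,3/4]$,
$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v)\big)\le\tfrac{16}3(u-v)^2.$$
By the chain rule, the divergence between the laws of the block's history under $\sigma$ and $\sigma'$ is at most
$$
\frac{16}{3}\Big(16\gamma^2\cdot\frac{2n}{m}+\frac{n\gamma^2}{m^2}\Big)\le176\,\frac{n\gamma^2}{m}<\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Fix a period $t$ in the block and a possible value $x$ of $X_t$. The event $X_t=x$ is independent of $\sigma$ and the preceding history. On this event, $\sigma$ and $\sigma'$ have different optimal arms, so their two conditional probabilities of a nonoptimal choice sum to at least $1/2$. Averaging over such pairs and over $x$ gives $\mathbb P(i_t\ne i_t^*)\ge1/4$. Expected regret in period $t$ is therefore at least $\gamma/4$. ∎

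### A.3 Proof of Proposition 2

**Parameters.** Let $m$ be the largest power of two not exceeding $\max\{1,m^*/2\}$. Since $m^*\ge1$, we have $m^*/4\le m\le m^*\le\tau$. We also have $\epsilon\le4^{-m}$, using $\epsilon\le1/4$ when $m=1$. If $\epsilon=0$, replace it by $4^{-m}$ in the construction below.

Let $g$ be the largest power of two not exceeding $\min\{\rho,m\}$. Then $s=m/g\le2\max\{1,m/\rho\}$. Set $\gamma=c_0\sqrt{m/n}$, where $n=\lceil\tau\rceil$ and $c_0\le1/20$ will be chosen shortly.

**The model.** Put $r=\lceil(2m)^{1/p}\rceil$, and divide $\Theta$ into $r^p$ cubes of side $w=2/r\le1$. Label $2m$ of their centers $z_{j,+}$ and $z_{j,-}$, for $j\in[m]$.

Fix a $C^\infty$ function $\psi:\mathbb R^p\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^p$ and has compact support in $(-\frac12,\frac12)^p$. The functions $\psi_{j,\pm}(\theta)=\psi((\theta-z_{j,\pm})/w)$ have disjoint supports. Each equals $1$ on a cube of side $1/r$, which we call its *plateau*.

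Write $\theta^{(1)}$ for the first coordinate of $\theta$, and let $N(\theta)=(\theta^{(1)}+1)/\epsilon$. For $x\in[m]$, define
$$
f_x(\theta)=s\gamma\,\big(\psi_{x,+}(\theta)-\psi_{x,-}(\theta)\big)+\delta\,\sin\!\Big(\frac{\pi\,(N(\theta)+\frac12)}{2^{x-1}}\Big)\sum_{j=1}^m\big(\psi_{j,+}(\theta)+\psi_{j,-}(\theta)\big).
$$

**Smoothness.** The first term has Hölder norm at most
$$
Cs\gamma w^{-\beta}\le Cc_0\max\Big\{\frac{m^{1/2+\beta/p}}{\sqrt\tau},\ \frac{m^{3/2+\beta/p}}{\rho\sqrt\tau}\Big\}\le Cc_0,
$$
where the last step uses $m\le m^*$. Choose $c_0$ to make this at most $1/8$. Then choose $\delta\in(0,\gamma/m]$ small enough that the second term also has norm at most $1/8$. Thus $\|f_x\|_\beta\le1/4$, and model (4) satisfies condition 1 of Definition 1.

**The points.** At a grid point, $N(\theta)$ is an integer. The sine is then nonzero, with sign $(-1)^{\lfloor N(\theta)/2^{x-1}\rfloor}$, so it reads the $x$th binary digit of $N(\theta)$. Any $2^m$ consecutive integers realize all $2^m$ patterns of these signs.

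We have $r\le2m\le2^m$ and $\epsilon\le4^{-m}$, so each plateau has side $1/r\ge2^m\epsilon$. Each plateau therefore contains grid points with every sign pattern. Let $\theta(\sigma,j)$ be a grid point with pattern $\sigma$ on the plateau of $\psi_{j,\sigma_j}$.

These points satisfy (5). Lemma 2 gives an environment in $\mathcal E(\tau,\epsilon,\rho)$ with regret at least $\gamma/4\ge c\sqrt{m^*/\tau}$. ∎

### A.4 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* For each level $\ell\ge2$, take the functions $f_x$ of Appendix A.3 with $\tau=2^\ell$, $\epsilon=0$ and $\rho=1$. They have compact support in the interior of $\Theta$.

Choose disjoint cubes $K_\ell\subset\Theta$ of side $\ell^{-2}$. Move the level-$\ell$ functions to $K_\ell$ by translation and rescaling, multiply them by $(2\ell^2)^{-\beta}$, and extend them by zero. This does not increase their Hölder norms.

Let $\mathcal X$ be the disjoint union of the levels' context sets, and use model (4). Draw contexts i.i.d., choosing level $\ell$ with probability proportional to $\ell^{-2}$ and then a uniform context at that level.

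Given $\tau$, run the rescaled latent process of level $\ell=\lceil\log_2\tau\rceil$. At contexts of other levels, both arms have mean $1/2$. Those contexts reveal nothing, and the optimal rule never changes there.

At level $\ell$, the proof of Lemma 2 applies with $\gamma$ multiplied by $(2\ell^2)^{-\beta}$, because each context now appears less often. Level $\ell$ occurs with probability at least $c\ell^{-2}$. The regret is therefore at least $c\,\ell^{-2-2\beta}\,2^{-\ell(p+\beta)/(3p+2\beta)}$. ∎

*Proof of Proposition 4.* For i.i.d. contexts, let $m$ be the largest power of two not exceeding $\min\{2^{p-2},\tau^{1/3}\}$, and set $g=1$. For deterministic contexts, use $\min\{2^{p-2},\tau\}$ instead, and set $g=m$. Take $\gamma=\frac1{20}\sqrt{m/n}$. In both cases $s\gamma\le1/20$.

Choose distinct vertices $v_1,\dots,v_m\in\{\pm1\}^{p-2}$, and distinct points $y_\sigma\in[-1,1]$ for $\sigma\in\{\pm1\}^m$. By interpolation, there are polynomials $u_x$ with $u_x(y_\sigma)=\sigma_x$ for all $\sigma$. Define
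$$
f_x(\theta)=s\gamma\,\theta^{(p-1)}\prod_{l=1}^{p-2}\frac{1+v_x^{(l)}\theta^{(l)}}{2}+\delta\,u_x(\theta^{(p)}),\qquad\theta(\sigma,j)=(v_j,\sigma_j,y_\sigma).
$$
The first term and all its partial derivatives are bounded by $1/20$ on $\Theta$. Each $u_x$ has finitely many nonzero derivatives, so the same bound holds for the second term once $\delta\in(0,\gamma/m]$ is small enough.

Finally, $\sigma_xf_x(\theta(\sigma,j))=s\gamma\,\mathbb I\{x=j\}+\delta$, so (5) holds. Lemma 2 gives regret at least $\frac1{80}\sqrt{m/n}$, which implies both claims. ∎
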